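# Half a derivative beyond Lipschitz: dimension-free smoothness along lines in semidefinite least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual function of a conic least-squares problem has a Lipschitz gradient, whatever the cone. We ask whether the semidefinite cone gives more, with constants independent of the matrix size. Along a line of the dual space, the primal point is the projection $X(t)=(C+tB)_+$. We prove that the quadratic variation of $X'$ is at most twice the Frobenius norm of $B$ when $B$ is semidefinite. For arbitrary $B$, it is at most $\sqrt{34}$ times the geometric mean of the spectral and trace norms of $B$. We also prove, for arbitrary $B$ and every Schatten norm with $1<p<\infty$, that $\int\|X'(t+h)-X'(t)\|_p^p\,dt\le c_p\,h\,\|B\|_p^p$. Thus, along lines and in mean square, the dual gradient is smooth of order $3/2$, uniformly in the dimensions. The exponents are optimal, and no uniform gain holds for general cones, even in $\mathbb R^3$.

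## 1. Introduction

**1.1. How smooth is the dual function?** Malick [Mal04] solves the semidefinite least-squares problem

$$\min\ \tfrac12\|X-C\|^2,\qquad \mathcal AX=b,\quad X\succeq0,\tag{1.1}$$

by applying a quasi-Newton method to the dual function

$$\theta(y)=-\tfrac12\|x(y)\|^2+b^\top y+\tfrac12\|C\|^2,\qquad x(y)=(C+\mathcal A^*y)_+ .$$

The method rests on the Lipschitz continuity of $\nabla\theta(y)=b-\mathcal Ax(y)$, which holds for every closed convex cone. Second-order models are useful only if curvature does not change too quickly, and the matrices in the experiments of [Mal04] have up to 3000 rows. This suggests a question: *does the semidefinite cone make $\theta$ smoother than a general cone does, by an amount that survives when the size grows?*

The usual local theory does not answer it. The projection is strongly semismooth [SS02], its generalized Jacobian is known [MS06], and Newton's method for the nearest correlation matrix converges quadratically [QS06]. But the constant of strong semismoothness depends on the nonzero eigenvalue closest to zero. The classical dimension-free estimates are of first order: the projection is Lipschitz in the Schatten norms with $1<p<\infty$ [Dav88, PS11], and it is not uniformly so in the spectral norm [Kat73].

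The closest result that we know is Heinävaara's theorem [Hei25], recalled in Subsection 2.1. It implies that the second derivative of the *scalar* function $t\mapsto\theta(y+td)$ has total variation at most $\|\mathcal A^*d\|^2$. That theorem concerns traces, hence eigenvalues. The matrix $x(y)$ and the vector $\nabla\theta(y)$ also depend on eigenvectors. We show that the derivative of $x$ along a line has no dimension-free bound on its total variation, but does have one on its quadratic variation.

Section 2 gives two inequalities for the linearization error of the projection. Section 3 turns them into bounds on the quadratic variation. Section 4 proves the averaged estimate by a different method. Section 5 draws consequences for $\theta$ and shows, by three examples, what cannot be improved.

**1.2. Basic notation.** The space $\mathcal S_n$ of symmetric matrices has the scalar product $\langle X,Y\rangle=\operatorname{tr}XY$ and the Frobenius norm $\|\cdot\|$. We also use the following notation:

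- $\|\cdot\|_p$ is the Schatten norm, so $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_\infty$ the spectral norm;
- $Z_+$ is the projection of $Z$ onto the semidefinite cone, and $|Z|=Z_++(-Z)_+$;
- $\circ$ is the entrywise product;
- $c$ denotes positive absolute constants, and $c_p$ constants depending only on $p$.

The $q$-variation of a function $G:\mathbb R\to\mathcal S_n$ is

$$V_q(G)=\sup_{t_0<\dots<t_N}\Big(\sum_{i=1}^N\|G(t_i)-G(t_{i-1})\|^q\Big)^{1/q}.$$

We call $V_2$ the quadratic variation.

**1.3. Formulation.** Fix $C,B\in\mathcal S_n$, and set

$$Z(t)=C+tB,\qquad X(t)=Z(t)_+ .$$

We write $X'$ for the right derivative. The restriction of $x(\cdot)$ to a line of direction $d$ has this form, with $B=\mathcal A^*d$.

If $C$ and $B$ are diagonal, the entry $X'_{jj}$ has at most one jump, of size $|B_{jj}|$. Then

$$V_2(X')=\|B\|,\qquad \int_{\mathbb R}\|X'(t+h)-X'(t)\|_p^p\,dt=h\|B\|_p^p\quad(h>0).\tag{1.2}$$

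Our goal is to recover these relations, up to constants, without commutativity. We obtain the second for all $B$ and $1<p<\infty$. We obtain the first when $B$ is semidefinite, or when its nonzero eigenvalues have a common modulus. For other $B$, our bound on $V_2$ is still dimension-free, but it involves $(\|B\|_\infty\|B\|_1)^{1/2}$ in place of $\|B\|$.

## 2. Linearization error of the projection

Let $Z$ be invertible. Choose an orthonormal basis in which $Z=\operatorname{Diag}(\Lambda,-M)$, where $\Lambda=\operatorname{Diag}(\lambda_i)$ and $M=\operatorname{Diag}(\mu_j)$ are positive definite. One of the blocks may be empty. The projection is smooth near $Z$, and the Daleckii–Krein formula [Bha97, Ch. V] gives its derivative:

$$J_ZH=\begin{pmatrix}H_{11}&\Omega\circ H_{12}\\ (\Omega\circ H_{12})^\top&0\end{pmatrix},\qquad \Omega_{ij}=\frac{\lambda_i}{\lambda_i+\mu_j}.\tag{2.1}$$

The operator $J_Z$ is self-adjoint and positive semidefinite, with $J_ZZ=Z_+$ and $J_{-Z}=I-J_Z$. The linearization error at $Y\in\mathcal S_n$ is

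$$R(Z,Y)=Y_+-Z_+-J_Z(Y-Z)=Y_+-J_ZY .$$

It satisfies $R(-Z,-Y)=R(Z,Y)$. In this section we bound its squared norm by scalar quantities that can be summed along a line.

**2.1. Semidefinite perturbations.** We use the following case of the main theorem of [Hei25].

**Theorem 2.1 (Heinävaara).** *For all $Z,Y\in\mathcal S_n$, there is a positive measure $\nu$ on $\mathbb R^2$ such that*

$$\|(\alpha Z+\beta Y)_+\|^2=\int(\alpha z+\beta y)_+^2\,d\nu(z,y)\qquad\text{for all }\alpha,\beta\in\mathbb R .$$

Here $\nu$ is six times the tracial joint spectral measure of the pair.

Let $\chi$ be the Heaviside function, with $\chi(0)=1/2$. Put $W=\alpha Z+\beta Y$ and $w=\alpha z+\beta y$. Take symmetric second differences of $r\mapsto\|(Z+rW)_+\|^2$ at $0$. When $Z$ is invertible, dominated convergence gives

$$\langle W,J_ZW\rangle=\int\chi(z)\,w^2\,d\nu .\tag{2.2}$$

In particular,

$$\varphi_Z(Y):=\langle Y,R(Z,Y)\rangle=\|Y_+\|^2-\langle Y,J_ZY\rangle=\int\big(\chi(y)-\chi(z)\big)\,y^2\,d\nu .\tag{2.3}$$

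The measure $\nu$ describes only the plane spanned by $Z$ and $Y$, whereas $R(Z,Y)$ usually points out of that plane. To reach it, observe that $2R(Z,Y)$ is the gradient of $\varphi_Z$. We can then adapt the classical argument that bounds the gradient of a smooth nonnegative function by its value.

**Theorem 2.2.** *If $Z$ is invertible and $Y\succeq Z$, then*

$$\|R(Z,Y)\|^2\le2\,\langle Y,R(Z,Y)\rangle .$$

*Proof.* Where $\chi(y)<\chi(z)$, we have $y\le0\le z$, so $y^2\le(z-y)_+^2$. Apply (2.3) and Theorem 2.1 to the pair $(Z,W)$, for any $W\in\mathcal S_n$. This gives

$$\varphi_Z(W)\ge-\|(Z-W)_+\|^2 .$$

Take $W=Y-E$. The norm $\|(Z-Y+E)_+\|$ is the distance from $Z-Y+E$ to the negative semidefinite cone, which contains $Z-Y$. Hence

$$\varphi_Z(Y-E)\ge-\|E\|^2\qquad\text{for all }E\in\mathcal S_n .$$

Write $R=R(Z,Y)$. The function $W\mapsto\|W_+\|^2$ has the 2-Lipschitz gradient $2W_+$ [Mal04, Theorem 2.2], and $J_Z$ is positive semidefinite. Therefore

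$$\varphi_Z(Y-E)\le\varphi_Z(Y)-2\langle R,E\rangle+\|E\|^2 .$$

Comparing the two bounds at $E=R/2$ gives $\|R\|^2\le2\varphi_Z(Y)$. ∎

**2.2. Arbitrary perturbations.** Without a sign condition, the error is controlled by its own trace.

**Theorem 2.3.** *If $Z$ is invertible and $H\in\mathcal S_n$, then $R=R(Z,Z+H)$ satisfies*

$$\|R\|^2\le17\,\|H\|_\infty\operatorname{tr}R .$$

*Proof.* By homogeneity we may assume $\|H\|_\infty=1$. Write $Z+H=P-S$, with $P,S\succeq0$ and $PS=0$. From (2.1),

$$R_{11}=S_{11},\qquad R_{22}=P_{22},\qquad R_{12}=(1-\Omega)\circ P_{12}+\Omega\circ S_{12}.\tag{2.4}$$

We begin with the diagonal blocks. Let $Q$ be the inclusion of the second block into $\mathbb R^n$, so that $ZQ=-QM$. Set $T=P^{1/2}Q$, so that $P_{22}=T^\top T$. Since $P^{1/2}(Z+H)=P^{3/2}$, we have

$$PT+T(M+I)=P^{1/2}(H+I)Q .$$

The solution of this Sylvester equation is

$$T=\int_0^\infty e^{-sP}P^{1/2}(H+I)Q\,e^{-s(M+I)}\,ds .$$

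For unit vectors $u,v$, the Cauchy–Schwarz inequality gives

$$|u^\top Tv|\le2\Big(\int_0^\infty\|P^{1/2}e^{-sP}u\|^2ds\Big)^{1/2}\Big(\int_0^\infty e^{-2s}ds\Big)^{1/2}\le1 .$$

Thus $\|P_{22}\|_\infty\le1$. Changing the signs of $Z$ and $H$ gives $\|S_{11}\|_\infty\le1$. Both blocks are positive semidefinite, so

$$\|R_{11}\|^2+\|R_{22}\|^2\le\operatorname{tr}R .\tag{2.5}$$

For the off-diagonal block, set

$$U=P_{11}-\Lambda=S_{11}+H_{11},\qquad V=S_{22}-M=P_{22}-H_{22}.$$

These matrices have spectral norm at most 2. The $(1,2)$ block of $PS=0$, together with (2.4), gives

$$\Lambda R_{12}+R_{12}M=\Lambda S_{12}+P_{12}M=-US_{12}-P_{12}V .$$

Add $6R_{12}$ to both sides. We obtain $(\lambda_i+\mu_j+6)(R_{12})_{ij}=E_{ij}+F_{ij}$, where

$$E=6(1-\Omega)\circ P_{12}-P_{12}V,\qquad F=6\,\Omega\circ S_{12}-US_{12}.$$

Since $P\succeq0$ and $P_{11}\preceq\Lambda+2I$, a Schur complement yields $P_{12}^\top(\Lambda+2I)^{-1}P_{12}\preceq P_{22}$. The same argument applies to $S$. Consequently,

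$$\|(\Lambda+2I)^{-1/2}E\|\le8\sqrt{\operatorname{tr}P_{22}},\qquad \|F(M+2I)^{-1/2}\|\le8\sqrt{\operatorname{tr}S_{11}} .$$

Now $a+6\ge4\sqrt{a+2}$ for all $a\ge0$. Hence

$$\|R_{12}\|\le2\sqrt{\operatorname{tr}P_{22}}+2\sqrt{\operatorname{tr}S_{11}},$$

and so $2\|R_{12}\|^2\le16\operatorname{tr}R$. Adding (2.5) completes the proof. ∎

## 3. Quadratic variation along a line

We now apply these inequalities at both ends of an interval.

**Theorem 3.1.** *Let $C,B\in\mathcal S_n$ and $s<t$. Then*

$$\|X'(t)-X'(s)\|^2\le34\,\|B\|_\infty\operatorname{tr}\big(X'(t)-X'(s)\big),\tag{3.1}$$

*and*

$$\|B\|^2\le V_2(X')^2\le34\,\|B\|_\infty\|B\|_1 .\tag{3.2}$$

*If $B$ is positive or negative semidefinite, then also*

$$\|X'(t)-X'(s)\|^2\le4\,\big\langle|B|,\,X'(t)-X'(s)\big\rangle,\tag{3.3}$$

*and*

$$\|B\|\le V_2(X')\le2\|B\| .\tag{3.4}$$

*Proof.* By Rellich's theorem [Kat76, Ch. II, §6], $Z(t)=\sum_j\lambda_j(t)u_j(t)u_j(t)^\top$ with analytic eigenvalues and analytic orthonormal eigenvectors. So $X'$ exists and is right-continuous.

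Call a point regular if every $\lambda_j$ that vanishes there vanishes identically. The other points are isolated, so it suffices to prove (3.1) and (3.3) at regular points. Near such a point, replacing $C$ by $C+\eta I$, with $\eta>0$ small, makes $Z(\cdot)$ invertible. It changes $X$ by $\eta$ times a fixed analytic function. Letting $\eta\to0$, we may therefore assume that $Z=Z(s)$ and $Y=Z(t)$ are invertible.

Put $h=t-s$ and $\Delta=X'(t)-X'(s)=(J_Y-J_Z)B$. Then $h\Delta=R(Z,Y)+R(Y,Z)$, and so

$$h^2\|\Delta\|^2\le2\|R(Z,Y)\|^2+2\|R(Y,Z)\|^2.\tag{3.5}$$

By Theorem 2.3, the right-hand side is at most $34h\|B\|_\infty\operatorname{tr}(h\Delta)$. This is (3.1).

Changing the signs of $C$ and $B$ leaves $\Delta$ unchanged, so for (3.3) we may assume $B\succeq0$. Apply Theorem 2.2 to the pairs $(Z,Y)$ and $(-Y,-Z)$. With the measure $\nu$ of $(Z,Y)$, formulas (3.5) and (2.3) give

$$h^2\|\Delta\|^2\le4\varphi_Z(Y)-4\varphi_Y(Z)=4\int\big(\chi(y)-\chi(z)\big)(y^2+z^2)\,d\nu .$$

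Since $(Z-Y)_+=0$, we have $y\ge z$ almost everywhere for $\nu$. Moreover, $y^2+z^2\le(y-z)^2$ wherever $\chi(y)\ne\chi(z)$. By (2.2), the last integral is thus at most

$$\int\big(\chi(y)-\chi(z)\big)(y-z)^2\,d\nu=\langle hB,(J_Y-J_Z)hB\rangle=h^2\langle B,\Delta\rangle .$$

This proves (3.3).

By (3.1), the bounded function $\operatorname{tr}X'$ is nondecreasing, and $X'$ has limits at $\pm\infty$. They equal the limits of $X(t)/t$, namely $B_+$ and $-(-B)_+$. Hence

$$X'(+\infty)-X'(-\infty)=|B| .$$

This gives the lower bounds. Summing (3.1) or (3.3) over a partition gives the upper bounds. ∎

## 4. Arbitrary directions, on average

The product $\|B\|_\infty\|B\|_1$ can be much larger than $\|B\|^2$. We remove this loss for equally spaced partitions, after averaging over their position.

**4.1. A resolvent estimate.** Fix a smooth, real, even function $m$, supported in $1\le|\xi|\le4$, with $\sum_{k\in\mathbb Z}m(2^k\xi)=1$ for $\xi\ne0$. Let $\psi_h$ be the real Schwartz function whose Fourier transform is $m(h\xi)$. For $\varepsilon>0$, set

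$$K_\varepsilon(t)=\varepsilon\,(C+tB-i\varepsilon I)^{-1}.$$

Note that $\|K_\varepsilon(t)\|_\infty\le1$.

The next proof borrows the rank-one factorization used for trace class Hankel operators [Pel03, Ch. 6], and the energy identity for dissipative systems. Splitting the poles of $K_\varepsilon$ between the two half-planes lets us use them for indefinite $B$.

**Lemma 4.1.** *Let $\beta_j$ be the nonzero eigenvalues of $B$. For all $\varepsilon,h>0$,*

$$\int_{\mathbb R}\|(\psi_h*K_\varepsilon)(t)\|_1\,dt\le c\,h\sum_je^{-\varepsilon/(h|\beta_j|)} .$$

*Proof.* By approximation and Fatou's lemma, we may assume that $B$ is invertible. Put $L=B^{-1}(i\varepsilon I-C)$. This matrix has no real eigenvalue, and $K_\varepsilon(t)=\varepsilon(tI-L)^{-1}B^{-1}$.

Let $\Pi$ be the Riesz projection of $L$ for the upper half-plane, and let $F\subset\mathbb C^n$ be its range. The corresponding part of $K_\varepsilon$ is

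$$K^+(t)=i\varepsilon\int_0^\infty e^{-i\xi t}k(\xi)\,d\xi,\qquad k(\xi)=e^{i\xi L}\,\Pi B^{-1}.$$

Every solution of $Bx'=(\pm iC-\varepsilon I)x$ satisfies

$$\frac{d}{d\xi}\,x^*Bx=-2\varepsilon\|x\|^2 .\tag{4.1}$$

This applies to $x(\xi)=e^{i\xi L}u$, and gives

$$2\varepsilon\int_0^\infty\|e^{i\xi L}u\|^2\,d\xi=u^*Bu\qquad(u\in F).\tag{4.2}$$

So $B$ is positive definite on $F$. Integrating over $\xi<0$ shows that it is negative definite on $\ker\Pi$. By the law of inertia, it is also negative definite on the $B$-orthogonal complement of $F$.

For $w\in F$, identity (4.1) also applies to $x(\xi)=k(\xi)^*Bw$. Its initial value is $\tilde w=B^{-1}\Pi^*Bw$, and $\tilde w-w$ is $B$-orthogonal to $F$. Hence

$$2\varepsilon\int_0^\infty\|k(\xi)^*Bw\|^2\,d\xi=\tilde w^*B\tilde w\le w^*Bw\qquad(w\in F).\tag{4.3}$$

Equip $F$ with the scalar product defined by $B$. For $\zeta\ge0$, write a singular value decomposition in this space:

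$$e^{i\zeta L}u=\sum_l\sigma_l\,u_l\,(w_l^*Bu),\qquad u_l^*Bu_l=w_l^*Bw_l=1 .$$

By (4.1), the Hermitian part of $iL|_F$ has eigenvalues $-\varepsilon/\gamma_j$, where the $\gamma_j>0$ are the eigenvalues of the Euclidean compression of $B$ to $F$. By interlacing, they are dominated by the positive eigenvalues of $B$. The inequality $\|e^G\|_1\le\operatorname{tr}e^{(G+G^*)/2}$ [Bha97, Theorem IX.3.1] therefore gives

$$\sum_l\sigma_l\le\sum_{\beta_j>0}e^{-\varepsilon\zeta/\beta_j}.\tag{4.4}$$

Now consider

$$D_\zeta(t)=i\varepsilon\int_0^\infty(\xi-\zeta)_+\,e^{-i\xi t}k(\xi)\,d\xi=i\varepsilon e^{-i\zeta t}\int_0^\infty\!\!\int_0^\infty e^{-i(\xi+\eta)t}\,k(\xi+\zeta+\eta)\,d\xi\,d\eta .$$

The kernel factors as

$$k(\xi+\zeta+\eta)=\sum_l\sigma_l\,\big(e^{i\xi L}u_l\big)\big(k(\eta)^*Bw_l\big)^* .$$

In each term, the double integral is the product of a column and a row. By (4.2), (4.3) and Plancherel's theorem, both have $L^2(dt)$ norm at most $\sqrt{\pi/\varepsilon}$. So (4.4) yields

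$$\int_{\mathbb R}\|D_\zeta(t)\|_1\,dt\le\pi\sum_{\beta_j>0}e^{-\varepsilon\zeta/\beta_j}.$$

Taylor's formula for $\xi\mapsto m(h\xi)$ gives

$$\psi_h*K^+=\int_{1/h}^{4/h}h^2m''(h\zeta)\,D_\zeta\,d\zeta .$$

This proves the required bound for $K^+$, with the sum restricted to $\beta_j>0$. Replacing $(B,t)$ by $(-B,-t)$ exchanges the half-planes, and bounds $K_\varepsilon-K^+$ by the sum over $\beta_j<0$. ∎

**4.2. From resolvents to the projection.** It remains to integrate in $\varepsilon$.

**Theorem 4.2.** *Let $1<p<\infty$. For all $n$, all $C,B\in\mathcal S_n$ and all $h>0$,*

$$\int_{\mathbb R}\|X'(t+h)-X'(t)\|_p^p\,dt\le c_p\,h\,\|B\|_p^p .$$

*Proof.* We have $X=(Z+|Z|)/2$ and

$$|Z|=\frac2\pi\int_0^\infty Z^2(Z^2+\varepsilon^2I)^{-1}d\varepsilon=\frac2\pi\int_0^\infty(I-\operatorname{Im}K_\varepsilon)\,d\varepsilon .$$

The integrand is positive semidefinite and $\operatorname{tr}|Z(t)|$ grows at most linearly, so Fubini's theorem applies to the convolution with $\psi_r$, for $r>0$. This convolution annihilates affine functions. Hence

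$$\psi_r*X=-\frac1\pi\int_0^\infty\operatorname{Im}(\psi_r*K_\varepsilon)\,d\varepsilon .$$

Fix $a>0$, and split the integral at $\varepsilon=\pi a/\|\psi_1\|_{L^1}$. The first part has spectral norm at most $a$. If $s_l(t)$ are the singular values of $(\psi_r*X)(t)$, then $\sum_l(s_l(t)-a)_+$ is at most the trace norm of the second part. Lemma 4.1 gives, with an absolute constant $c'>0$,

$$\int_{\mathbb R}\sum_l\big(s_l(t)-a\big)_+\,dt\le c\,r^2\sum_j|\beta_j|\,e^{-c'a/(r|\beta_j|)} .$$

Since $s^p=p(p-1)\int_0^\infty a^{p-2}(s-a)_+\,da$, it follows that

$$\int_{\mathbb R}\|(\psi_r*X)(t)\|_p^p\,dt\le c_p\,r^{p+1}\|B\|_p^p .\tag{4.5}$$

The function $\psi_r*X$ has frequencies in $[-4/r,4/r]$. Its $j$th derivative is therefore its convolution with a scalar kernel of $L^1$ norm $O(r^{-j})$. Put $G(t)=X'(t+h)-X'(t)$. Using $j=1$ and $j=2$ together with (4.5), we get

$$\Big(\int_{\mathbb R}\|\psi_r*G\|_p^p\,dt\Big)^{1/p}\le c_p\,r^{1/p}\min(1,h/r)\,\|B\|_p .$$

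Because $1<p<\infty$, the sum of these bounds over $r=2^k$, $k\in\mathbb Z$, is at most $c_ph^{1/p}\|B\|_p$. So $\sum_k\psi_{2^k}*G$ converges in $L^p$.

The difference between this sum and $G$ has Fourier transform supported at the origin, so it is a polynomial. That polynomial vanishes, because the sum lies in $L^p$ and $G$ tends to $0$ at $\pm\infty$. ∎

**Remark 4.3.** Suppose that $f(x)$ is an affine function plus a finite sum $\sum_k\gamma_k(x-a_k)_+$. By the triangle inequality, the upper bounds in (3.2), (3.4) and Theorem 4.2 hold for $t\mapsto f(C+tB)$, with $B$ replaced by $(\sum_k|\gamma_k|)B$ on the right. This covers clipping the eigenvalues to an interval, and soft thresholding.

## 5. Semidefinite least-squares

**5.1. Consequences for the dual function.** We return to (1.1), and write $x'(y;d)$ for the directional derivative of $x$. The directional derivative of $\nabla\theta$ is $-\mathcal Ax'(y;d)$. Along $y+td$, it inherits the upper bounds in (3.2) and (3.4), and Theorem 4.2 with $p=2$, at the cost of a factor $\|\mathcal A\|$ in the norms.

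For instance, let $q(t)=\theta(y+td)$ and suppose that $\mathcal A^*d$ is semidefinite. Then (3.3) reads, with right derivatives,

$$\|x'(y+td;d)-x'(y+sd;d)\|^2\le4\,|q''(t)-q''(s)| .$$

So the curvature seen by a line search controls the change of the whole matrix derivative. For correlation matrices, this applies to every $d$ whose entries have a common sign.

The following consequences need no sign condition.

**Corollary 5.1.** *For any data in (1.1), the following statements hold.*

*(i) Let $d$ be fixed, and let $y$ be Gaussian with any mean and covariance $\sigma^2I$. Then*

$$\mathbb E\,\|x(y+d)-x(y)-x'(y;d)\|^2\le c\,\|\mathcal A\|^2\,\|d\|^3/\sigma .$$

*(ii) Let $X_N$ be the piecewise affine interpolant of $t\mapsto x(y+td)$ at the points $0,1/N,\dots,1$. Then*

$$\Big(\int_0^1\|x(y+td)-X_N(t)\|^2dt\Big)^{1/2}\le c\,\|\mathcal A^*d\|\,N^{-3/2}.$$

*(iii) Suppose that $\mathcal A^*e=I$ for some $e$, so that the constraints fix the trace at $\tau=e^\top b$. Suppose that $Z=C+\mathcal A^*y$ is invertible, and that $d$ solves Newton's equation $\mathcal AJ_Z\mathcal A^*d=\nabla\theta(y)$. Then*

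$$\|\nabla\theta(y+d)\|^2\le17\,\|\mathcal A\|^2\,\|\mathcal A^*d\|_\infty\,\big(\operatorname{tr}x(y+d)-\tau\big).$$

*Proof.* (i) We may assume $d\neq0$. Write $y=y^\perp+td$, with $y^\perp$ orthogonal to $d$, and condition on $y^\perp$. The density of $t$ is at most $\|d\|/(\sigma\sqrt{2\pi})$. With $X(t)=x(y^\perp+td)$, the error equals $\int_0^1(X'(t+h)-X'(t))\,dh$. Apply Jensen's inequality and Theorem 4.2.

(ii) Put $X(t)=x(y+td)$ and $h=1/N$. On each cell, $X-X_N$ vanishes at the ends, and its derivative is $X'$ minus its mean. Poincaré's inequality on the cells bounds the squared error by

$$h\int_0^h\!\int_{\mathbb R}\|X'(t+r)-X'(t)\|^2\,dt\,dr\le c\,h^3\|\mathcal A^*d\|^2 .$$

(iii) Let $R=R(Z,Z+\mathcal A^*d)$. Newton's equation gives $\nabla\theta(y+d)=-\mathcal AR$. Hence $\operatorname{tr}R=e^\top\mathcal AR=\operatorname{tr}x(y+d)-\tau$. Apply Theorem 2.3. ∎

Lipschitz continuity alone gives the orders $\|d\|^2$ in (i) and $N^{-1}$ in (ii). The trace assumption of (iii) holds for both the nearest correlation matrix problem and the covariance calibration problem of [Mal04].

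**5.2. Limits of the estimates.** The power of $h$ in Theorem 4.2 is optimal by (1.2). Three examples address the other features of our statements.

*First example: the exponent 2 cannot be lowered, even if $B$ has rank one.* Let $v=n^{-1/2}(1,\dots,1)^\top$, and let $v_k$ be $v$ with its last $n-k$ entries set to zero. Take

$$B=vv^\top,\qquad C=-\operatorname{Diag}(\gamma^2,\gamma^4,\dots,\gamma^{2n}),\qquad t_k=\gamma^{2k+1}\quad(0\le k\le n).$$

For $r\in\{1,2\}$, the matrix $X(rt_k)/t_k$ maximizes

$$\langle C/t_k+rB,\,W\rangle-\tfrac12\|W\|^2\qquad\text{over }W\succeq0 .$$

The maximum is nonnegative. So, as $\gamma\to\infty$, the maximizers stay bounded and their entries $W_{jj}$ with $j>k$ tend to zero. Every limit point is supported on the leading $k\times k$ block. On that block $C/t_k\to0$, and the limiting problem has the unique solution $rv_kv_k^\top$.

The mean of $X'$ over $[t_k,2t_k]$ thus tends to $v_kv_k^\top$. Moreover,

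$$\|v_kv_k^\top-v_{k-1}v_{k-1}^\top\|=\sqrt{2k-1}\,/\,n .$$

By Jensen's inequality, for $1\le q<2$,

$$\liminf_{\gamma\to\infty}V_q(X')^q\ge n^{-q}\sum_{k=1}^n(2k-1)^{q/2}\ge(n/2)^{1-q/2}.$$

Yet all Schatten norms of $B$ equal 1. This is an effect of noncommutativity, since $V_1(X')=\|B\|_1$ at most for diagonal matrices.

Letting $h\to0$, this example also shows that Theorem 4.2 fails for $p=1$. Its analogue for $p=\infty$ fails too: letting $h\to\infty$ would make the projection uniformly Lipschitz in the spectral norm, contrary to [Kat73].

*Second example: the derivative must be taken along the line.* Let $\mathbf 1\in\mathbb R^n$ be the vector of ones, and consider in $\mathcal S_{n+1}$

$$Z(t)=\begin{pmatrix}0&\delta\mathbf 1^\top\\ \delta\mathbf 1&\operatorname{Diag}(t-1,\dots,t-n)\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

Put $g(t)=\sum_j(t-j)^{-1}$. Fix a noninteger $t$ with $g(t)\ne0$, and let $\delta\to0$. Then $Z(t)$ has an eigenvalue $-\delta^2g(t)+o(\delta^2)$, whose eigenvector tends to the first basis vector. By (2.1), $\langle E,J_{Z(t)}E\rangle$ tends to 1 if $g(t)<0$, and to 0 if $g(t)>0$.

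The function $g$ is negative just to the left of each pole and positive just to the right. For small $\delta$, the map $t\mapsto J_{Z(t)}E$ therefore makes $2n-1$ successive changes of size at least $1/2$. Rescaling $t$ normalizes $B$ without changing any variation. So the *full* Hessian of $\theta$ has no dimension-free $q$-variation bound along lines, for any finite $q$. Two orthonormal constraint matrices, $E$ and $B/\|B\|$, suffice for this.

*Third example: general cones gain nothing uniformly.* For $N\ge3$ and $1\le k\le N$, put

$$a_k=N^{-1/2}\Big(1,\ \sqrt2\cos\tfrac{2\pi k}N,\ \sqrt2\sin\tfrac{2\pi k}N\Big),\qquad \mathcal K_N=\{x\in\mathbb R^3:\ a_k^\top x\ge0\ \text{for all }k\}.$$

Let $P_N(t)$ be the projection of $(0,1,t)$ onto $\mathcal K_N$. The cones converge to the circular cone $x_1\ge\sqrt{2(x_2^2+x_3^2)}$. So $P_N$ converges locally uniformly to

$$P(t)=\tfrac13\Big(\sqrt{2(1+t^2)},\ 1,\ t\Big).$$

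The projection onto a polyhedral cone is piecewise a linear orthogonal projection. Hence $\|P_N'\|^2=(P_N')_3$ almost everywhere, and

$$\int_0^1\|P_N'\|^2dt\longrightarrow\frac13>\int_0^1\|P'\|^2dt .$$

Thus $P_N'$ converges weakly to $P'$ in $L^2(0,1)$, and no subsequence converges strongly. By the Kolmogorov–Riesz theorem, the integrals $\int\|P_N'(t+h)-P_N'(t)\|^2dt$ do not tend to zero with $h$ uniformly in $N$.

This example has a semidefinite form. Since $\sum_ka_ka_k^\top=I$, the map $x\mapsto\operatorname{Diag}(a_k^\top x)$ is an isometry from $\mathcal K_N$ onto a linear slice of the semidefinite cone. So Theorem 4.2 fails for the *solution* of (1.1), viewed as a function of $C$. A related loss of semismoothness for slices is shown in [CMS25]. The extra half derivative belongs to the dual parametrization $y\mapsto x(y)$, which projects onto the whole cone.

We end with the case that we have not settled. Does $V_2(X')\le c\|B\|$ hold for every symmetric $B$? Theorem 3.1 gives this bound when $B$ is semidefinite, or when its nonzero eigenvalues have comparable moduli. For general $B$, Theorem 4.2 gives it only on average over the translates of an equally spaced partition.
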